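# Staggered Adoptions: The Time Cost of Fairness and Strategy-Proofness

Claude

*Autonomous unpublished manuscript*

*In Highsmith's model of adoption from foster care, weak fairness is checked one period at a time. We ask how many periods a weakly fair, patience-free matchmaker needs when $n$ homes and all children are present from the start. With known preferences, about $1/\varepsilon$ periods deliver a $1-\varepsilon$ share of the maximum number of adoptions. Pareto efficiency for homes takes $(1+o(1))\,n\ln\ln n/\ln n$ periods in the worst case. When homes with bounded values and a positive waiting cost can hide acceptable children, a deterministic strategy-proof mechanism attains the maximum in $O(n^3)$ periods. If each home accepts at most a fixed number $\ell\ge3$ of children, the optimal order is $n^2$, and forgoing $\varepsilon n$ adoptions makes the number of periods independent of $n$.* (JEL C78, D47)

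Highsmith (2024) calls a mechanism weakly fair if no home that receives an offer forms a blocking pair with a child still in care. A child adopted last month supports no complaint this month. The axiom therefore gives the matchmaker a reason to use several periods even when nobody new arrives.

The gain can be large. Suppose that one home accepts only an infant, while a second prefers the infant but also accepts a teenager. If the infant ranks the second home higher, Deferred Acceptance (DA) produces one adoption. So does Highsmith's capacity-efficient Ascending DA. Serving the first home today and the second tomorrow is weakly fair and produces two.

We ask what staggering can achieve and how long it takes. The basic benchmark follows from an algorithm of Kavitha (2014), once its levels are read as dates. The best share of the maximum number of adoptions that $k$ periods can guarantee is $k/(k+1)$ (Proposition 1).

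Pareto efficiency is much slower. Serial dictatorship with one home per period is weakly fair and efficient, and it takes $n$ periods. We show that the best worst-case speedup is $(1+o(1))\ln n/\ln\ln n$ (Theorem 1).

Staggering also invites manipulation. The second home above can obtain the infant by hiding that it would take the teenager. Delay could deter this, but weak fairness prevents the matchmaker from delaying one adoption alone, since the matched homes that envy it must wait too. We show that collective delay nevertheless works. There is a deterministic, weakly fair, patience-free mechanism that is strategy-proof in Highsmith's sense, efficient, and maximizes adoptions (Theorem 2). For lists of bounded length, it takes the optimal order of time (Proposition 2).

Our last result removes the dependence on market size. Suppose that each home accepts a bounded number of children, or of categories of children. Then a deterministic mechanism with the same three axioms comes within $\varepsilon n$ adoptions of the maximum in a number of periods polynomial in $1/\varepsilon$ (Theorem 3).

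#### Institutional Details

We use three features of the setting that Highsmith documents. Many children are already waiting, so we study a backlog. Homes declare whom they would accept while the matchmaker assesses match values, so manipulation means hiding. Finally, declarations are made on a form listing child characteristics, which motivates the categories in Theorem 3.

#### Literature Contribution

Highsmith (2024) proves that weak fairness, non-wastefulness and strategy-proofness are incompatible when children arrive over time. He conjectures that weakly fair, patience-free and strategy-proof mechanisms exist but are seriously wasteful. For a backlog, we show that the waste can consist entirely of delay. His later work on online matching (Highsmith 2026) uses lotteries and large-market limits, and we use neither.

In static markets, maximum size is incompatible with strategy-proofness (Krysta et al. 2014; Afacan, Bó and Turhan 2020). The matching in Theorem 2 is built as in the latter paper, and our contribution is its timing. Dughmi and Ghosh (2010) study static assignment with known values and hidden edges. Delay as a penalty is a form of money burning (Hartline and Roughgarden 2008).

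Theorem 3 borrows the idea of choosing a shift that avoids every coordinate from Hoza and Klivans (2018). It is also in the spirit of Aggarwal et al. (2005), who replace an auction's coin flips by the other agents' reports.

Other measures of the conflict between efficiency and priorities consider which justified envy remains (Abdulkadiroğlu et al. 2020) or how severe it is (Hamdan 2026). Dur and Kesten (2019) study the properties lost under sequential assignment. We know of no earlier bounds on the number of weakly fair periods needed for efficiency or for strategy-proof maximization.

#### Paper Organization

Section I gives the model. Section II treats known preferences, Section III treats incentives, and Section IV concludes. Longer proofs are in Appendix A.

## I  Model

### I.A  Primitives

A finite set $C$ of children and a set $H$ of $n$ indexed homes arrive in period 1. The horizon is $T$. A match gives the child $U_c(h)$ and the home $V_h(c)\le\bar V$. Preferences are strict, including comparisons with being unmatched, which has value 0. A partner is acceptable if its value is positive.

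Homes pay a waiting cost $w>0$. A home that adopts $c$ in period $t$ receives $V_h(c)-(t-1)w$, and one that never adopts receives $-(T-1)w$. We write
$$L=\lceil \bar V/w\rceil .$$

Each home reports which children it accepts. As in Highsmith (2024), the matchmaker knows $U$ and observes the true $V_h(c)$ for every child reported acceptable. The only effective misreport is therefore to hide acceptable children. The *list* $A_h$ consists of the children that the matchmaker sees as mutually acceptable with $h$. All matchings use listed pairs only, and $\nu$ denotes the size of a maximum matching.

### I.B  Fairness and Efficiency

In each period, a deterministic mechanism offers a matching of the remaining children and homes. Homes accept or decline, and accepted pairs leave. A mechanism is:

- *weakly fair* if, at every history, no home with an offer and no remaining child prefer each other to their current assignments;
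- *patience-free* if no home ever receives an offer that is better, net of waiting costs, than an earlier one;
- *strategy-proof* if reporting truthfully and always accepting is weakly dominant, whatever the other homes report and whichever offers they decline.

The *outcome* of a mechanism is the matching that results when all homes are truthful and accept. A home is *improvable* in a matching if another matching makes it better off and no home worse off, ignoring dates. A matching is *efficient* if no home is improvable.

### I.C  Schedules and Calendars

A *schedule* is a matching $\mu$ together with a date $t(h)=t(\mu(h))$ for each pair. It is *weakly fair* if it satisfies:

**(F)** Whenever a matched home $h$ prefers $c\in A_h$ to $\mu(h)$, the child $c$ is matched, and either $t(c)<t(h)$, or $t(c)=t(h)$ and $c$ prefers $\mu(c)$ to $h$.

The dated outcome of every weakly fair mechanism satisfies (F). For a submarket $(C',H')$, we restrict lists to $C'$.

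A *calendar mechanism* uses the reports to give each home one date in $\{1,\dots,T\}\cup\{\infty\}$. In period $t$, it *calls* the homes with date $t$. It runs home-proposing DA between them and all remaining children, including any who were declined earlier.

**Lemma 1.**

*(a) Every calendar mechanism is weakly fair and patience-free.*

*(b) Let $\mu$ be a weakly fair schedule for $(C',H')$ whose dates lie in an interval of periods. Suppose that all of $C'$ remains when the interval begins, and that every home called during it is called at its date in $\mu$. Then, whatever the responses, each such home $h$ is offered a child at least as good as $\mu(h)$. No child of $C'$ unmatched by $\mu$ is offered during the interval.*

*(c) Suppose that every called home always receives an offer. Suppose also that every misreport by a home either leaves the calendar unchanged or moves that home's date from $t$ to some $t'\ge t+L$, where $\infty+L=\infty$. Then the mechanism is strategy-proof.*

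*Proof.* See Appendix A. ∎

## II  Weakly Fair Schedules

### II.A  The Number of Adoptions

The following is Kavitha's (2014) multi-level algorithm, with higher levels interpreted as earlier dates. It takes a submarket $(C',H')$ and an integer $k\ge1$.

#### Staggered Deferred Acceptance

**Step 0:** A contract specifies a listed pair and a date in $\{1,\dots,k\}$. For the computation only, homes rank later dates first and break ties by $V$. Children rank earlier dates first and break ties by $U$.

**Step 1:** Homes propose contracts in order. Each child holds her best proposal and rejects the rest. When proposals stop, the held contracts form the schedule $S_k(C',H')$.

Let $W(C',H')$ be the set of homes matched in this schedule. For $Q\subseteq H$, let $X(Q)$ be the set of children matched in $S_k(C,Q)$.

**Lemma 2.**

*(a) $S_k(C',H')$ is weakly fair.*

*(b) Its size is at least $k/(k+1)$ times the maximum for $(C',H')$.*

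*(c) A home in $W(C',H')$ stays matched if children are added, other homes are removed, or its own list is enlarged.*

*(d) If $Q\subseteq Q'$, then $X(Q)\subseteq X(Q')$.*

Part (b) is Kavitha's bound, and (c) and (d) are comparative statics of the kind in Crawford (1991). Appendix A includes proofs for completeness.

**Proposition 1.** *With $T=k$, the largest share of $\nu$ that a weakly fair, patience-free mechanism can guarantee in all markets is $k/(k+1)$.*

*Proof.* The calendar of $S_k(C,H)$ attains this share by Lemmas 1 and 2. For the converse, take homes $y_0,\dots,y_k$ and children $p_0,\dots,p_k$. Home $y_0$ lists only $p_0$. For $j\ge1$, home $y_j$ lists $p_{j-1}\succ p_j$, and $p_{j-1}$ prefers $y_j$ to $y_{j-1}$. The only perfect matching pairs each $y_j$ with $p_j$. Condition (F) then forces $t(p_0)<\dots<t(p_k)$, which takes $k+1$ periods. ∎

### II.B  Pareto Efficiency

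Let $T^*(n)$ be the least horizon for which some weakly fair, patience-free mechanism has an efficient outcome in every market with $n$ homes.

**Theorem 1.** *As $n\to\infty$,*
$$T^*(n)=(1+o(1))\,\frac{n\ln\ln n}{\ln n}.$$
*Moreover, there are markets with $n$ homes in which every weakly fair schedule with $T$ dates has at most $(4+o(1))\,T\ln n/\ln\ln n$ unimprovable homes.*

*Proof.* See Appendix A. ∎

Both bounds come from the equation $K!\approx n$. Among $n$ homes, either preferences diverge early and many homes can be served without conflict, or many homes share a long initial ranking and can be served in priority order. In both cases about $K$ homes can be handled in one period.

For the converse, let each child favor the homes that rank her lowest. If a block of children is placed efficiently within a period, all homes receiving worse children in that period must then rank the block identically. Distinct homes can be made to agree on only a few consecutive blocks.

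The second statement shows that approximation does not help. With $o(T^*(n))$ periods, almost every home can be left improvable.

## III  Strategic Incentives

### III.A  Manipulability

Our mechanisms call each home at most once. The reason is that a home rejected in DA can still change the offers of others, as the interrupters of Kesten (2010) do. It can thereby influence which child returns after a declined offer.

This affects Highsmith's Home Endowed DA, which lets a home propose in period $t$ only to children whose value, net of waiting costs, lies in an interval $E_{t-1}$. Take $T=2$, $w=1/2$, $E_0=[3,5]$ and $E_1=[0,2.9]$. Homes $h_1,h_2,h$ value $(c_1,c_2)$ at $(5,4)$, $(4,5)$ and $(4,2)$. Child $c_1$ ranks $h_2\succ h\succ h_1$, and $c_2$ ranks $h_1\succ h_2\succ h$. Suppose that $h_1$ accepts and $h_2$ declines.

If $h$ is truthful, then $h_2$ declines $c_1$, and $h$ never receives an offer. If $h$ hides $c_1$, then $h_2$ declines $c_2$, and $h$ adopts her in period 2. The dominance claim in Highsmith's Theorem 3 thus fails when other homes may decline, and we do not use it.

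Our next result shows that incentives lengthen schedules even when all homes accept.

**Proposition 2.** *Let $n\ge3$. Suppose that a weakly fair, strategy-proof mechanism attains $\nu$ adoptions in every market with $n$ homes and lists of length at most three. Then $T\ge n(n+L)/4$.*

*Proof.* Put $a=\lfloor n/2\rfloor+1$ and $b=n-a\ge1$. The children are $p_0,\dots,p_b$ and $f_1,\dots,f_a$. There are two kinds of homes.

- For $1\le j\le b$, home $y_j$ lists $p_{j-1}\succ p_j$. It is the favorite of $p_{j-1}$.
- For $1\le i\le a$, home $h_i$ is either *narrow*, listing only $p_0$, or *flexible*, listing $p_0\succ p_b\succ f_i$. Child $p_b$ prefers every $h_i$ to $y_b$.

Each $h_i$ values $p_0$ at $\bar V$. When flexible, it values $f_i$ at some $\eta>0$ with $\bar V-\eta>(L-1)w$.

Let $F\subsetneq\{1,\dots,a\}$ index the flexible homes. A maximum matching places every listed child. It must give $f_i$ to $h_i$ for $i\in F$, then $p_j$ to $y_j$ for $j=b,\dots,1$, and finally $p_0$ to a narrow home. Let $t_F$ be the date of $p_0$. By (F),
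$$t_F<t(p_1)<\dots<t(p_b)<t(f_i)\qquad\text{for } i\in F.$$

Suppose that $|F|\le a-2$, and let $h_i$ be the home that receives $p_0$. At the profile $F\cup\{i\}$, it receives $f_i$ no earlier than $t_{F\cup\{i\}}+b+1$. By hiding two children it would receive $p_0$ at $t_F$. Strategy-proofness requires
$$t_F\ge t_{F\cup\{i\}}+b+1+L.$$
Applying this $a-1$ times, starting from $F=\varnothing$, gives
$$T\ge t_\varnothing+b\ge a(b+1)+(a-1)L\ge n(n+L)/4. \qquad∎$$

### III.B  The Maximum Number of Adoptions

Suppose that lists contain at most $\ell$ children, where $\ell=\infty$ is allowed, and put $\lambda=\min\{\ell,n\}$. A home is *long* if it lists at least $n$ children and *short* otherwise.

#### Delayed Maximum Matching

**Step 1:** Consider the short homes in index order. Admit a home if it can be matched simultaneously with all those already admitted.

**Step 2:** Among matchings of all admitted homes, choose an undominated one by a fixed rule that uses only their lists and values. No admitted home prefers a free child, and envy has no cycle. Order these homes so that each comes after every home it envies.

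**Step 3:** Append the long homes in index order. Let $\pi(h)\le n$ be the position of $h$ in the resulting order.

**Step 4:** Put $\Phi=\sum_{h\in H}\max\{0,\lambda-|A_h|\}$. Call each ordered home at date $(n+L)\Phi+\pi(h)$. Call no other home.

**Theorem 2.** *If $T\ge\min\{\ell,n\}\,n(n+L)$, Delayed Maximum Matching is weakly fair, patience-free and strategy-proof. Its outcome is efficient and has $\nu$ adoptions.*

*Proof.* See Appendix A. ∎

**Corollary 1.** *For lists of fixed maximum length $\ell\ge3$, the least horizon at which a weakly fair, patience-free, strategy-proof mechanism always attains $\nu$ adoptions is $\Theta(n(n+L))$.*

*Proof.* Combine Proposition 2 and Theorem 2. ∎

### III.C  A Horizon Independent of Market Size

Suppose that children are partitioned into public categories, and that homes accept or reject whole categories, both in truth and in their reports. Values within a category are unrestricted. The market has *breadth* $\ell\ge1$ if no list meets more than $\ell$ categories. With singleton categories, this is the model above with lists of length at most $\ell$. With $\ell$ categories in total, lists may be arbitrarily long.

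A home's *deficit* $d_h\in\{0,\dots,\ell\}$ is $\ell$ minus the number of categories that its list meets. Any misreport that changes the list raises the deficit.

Delaying everyone by the total deficit takes time that grows with $n$. Reducing the total modulo a constant fails, because a home could push the clock past zero and be served first. We instead use a clock with several hands and put zero where no hand is near. A home whose report could move the zero needs special treatment: early service if its list is long, or no service if its list is short. The mechanism chooses between these remedies so that few homes need either, at every profile.

#### Clock Deferred Acceptance

**Step 0:** Given $\varepsilon\in(0,1)$, put $q=\lceil17/\varepsilon\rceil$, $m=q^2$ and $B=5\ell(m+1)$. Split the homes by index into $m$ groups of size at most $\lceil n/m\rceil$. Divide the circle $\mathbb Z_B$, starting at 0, into *bins* $0,\dots,m$ of $5\ell$ consecutive points each. The middle $\ell$ points of a bin form its *gate*. Use $k=q$ in $S_k$, $W$ and $X$.

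**Step 1:** The *hand* $x_j\in\mathbb Z_B$ is the total deficit of group $j$ modulo $B$. There are $m$ hands and $m+1$ gates, so some gate is empty. Let $s$ be the lowest-numbered empty gate and $\gamma$ its first point. Set
$$\tau=\sum_{j=1}^m\big((x_j-\gamma)\bmod B\big)\in\{0,\dots,mB-1\}.$$

**Step 2:** Consider a home $h$ in group $j$. Let $e$ be the lowest-numbered gate containing none of the other $m-1$ hands. As $d_h$ runs through $0,\dots,\ell$ with other deficits fixed, hand $j$ visits $\ell+1$ consecutive points. Say that $h$ is *pivotal* if some but not all of these points lie in gate $e$.

Since the gate has $\ell$ points, a pivotal home's possible deficits split into two intervals, or *sides*. One puts the hand inside the gate and the other puts it outside. Mark the inside if bin $e$ contains at least $q$ of the other hands. Otherwise mark the outside.

Home $h$ is *marked* if it is pivotal and $d_h$ is on the marked side. A marked home is *advanced* if that side has the smaller deficits, and *benched* if it has the larger ones. Every unmarked home is *regular*. These definitions apply to every vector $d\in\{0,\dots,\ell\}^n$.

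**Step 3:** Let $P$ be the set of advanced homes in $W(C,H)$. Call $h\in P$ at
$$(q+L)\tau+\big(\text{its date in }S_q(C,P)\big).$$

**Step 4:** For a regular home $h$, let $P_h$ be the set of other homes that are advanced at some vector $(d_h',d_{-h})$ at which $h$ is regular. If $h\in W(C\setminus X(P_h),H)$, call it at
$$(q+L)(mB+\tau)+\big(\text{its date in }S_q(C\setminus X(P),H)\big).$$
Call no other home.

The test in Step 4 uses $P_h$ instead of $P$ so that a regular home cannot qualify by changing who is advanced.

**Theorem 3.** *Consider markets of breadth $\ell$, and let*
$$T\ \ge\ 10\,\ell\,q^2(q^2+1)(q+L),\qquad q=\lceil17/\varepsilon\rceil .$$
*Clock Deferred Acceptance is weakly fair, patience-free and strategy-proof. In every such market, its outcome has at least $\nu-\varepsilon n$ adoptions.*

*Proof.* See Appendix A. ∎

The required horizon is $O(\ell\varepsilon^{-4}(\varepsilon^{-1}+L))$. Polynomial dependence on $1/\varepsilon$ and linear dependence on $L$ are necessary for $\ell\ge3$. Indeed, when $n=\lceil1/\varepsilon\rceil-1$, the guarantee forces a maximum matching, so Proposition 2 gives $T=\Omega(\varepsilon^{-1}(\varepsilon^{-1}+L))$ as $\varepsilon\to0$.

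## IV  Conclusion

For a backlog, weak fairness, patience-freeness and strategy-proofness need not cost any adoptions, provided the matchmaker has enough time. With bounded breadth, the time needed to come within $\varepsilon n$ of the maximum does not depend on market size. Efficiency for homes can require nearly one period per adoption, even without incentive constraints.

These are worst-case results, and the constants in Theorem 3 are far too large for monthly rounds. Staggering also prolongs some children's waits and permits justified envy across periods. If more children arrive later, they can join each period's DA while the calendar is computed from the original backlog. The proof of Lemma 1 is unchanged, so the axioms and the guaranteed number of backlog homes served are preserved. We make no claim about homes that arrive later.

Two questions remain open. For unrestricted lists and fixed $L$, we locate the optimal strategy-proof horizon for $\nu$ adoptions only between orders $n^2$ and $n^3$. We also do not know whether Theorem 3 holds without a bound on breadth.

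## Appendix A: Proofs

### Proof of Lemma 1

(a) DA is stable between the called homes and all remaining children, and no other home has an offer. This gives weak fairness. No home receives two offers, which gives patience-freeness.

(b) Assume inductively that, when period $t$ begins, every child of $C'$ remains unless $\mu$ dates her before $t$. We claim that no called home $h$ is rejected by $\mu(h)$. Otherwise take the first such rejection, in favor of some home $g$. Since $g$ has not been rejected by $\mu(g)$, it prefers $\mu(h)$ to $\mu(g)$. Both homes have date $t$ and $\mu(h)$ prefers $g$, contradicting (F).

Each called home therefore receives an offer and proposes only to children at least as good as its scheduled child. By (F), any such child in $C'$ is matched by $\mu$ with date at most $t$. This completes the induction and proves both assertions.

(c) Accepting an offer is better than declining it, since no second offer comes. If a misreport leaves the calendar unchanged, it leaves play before the home's date unchanged. It cannot help on that date, because DA is strategy-proof for the proposing side (Dubins and Freedman 1981).

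Otherwise $t'\ge t+L$. If $t'=\infty$, the misreport yields no adoption and cannot help. If $t'$ is finite, so is $t$. Truth-telling then yields more than $-(t-1)w$, while the misreport yields at most $\bar V-(t+L-1)w\le-(t-1)w$. ∎

### Proof of Lemma 2

(a) Suppose that $h$ is matched at date $t$ and prefers the listed child $c$. Then $h$ proposed to $c$ at date $t$ and was rejected. So $c$ ends with an earlier date, or with date $t$ and a better home.

(b) Let $h_0,c_1,h_1,\dots,c_j,h_j,c_{j+1}$ be an augmenting path, in which $c_i$ is matched to $h_i$ and the two ends are unmatched. Home $h_0$ proposed to $c_1$ at date 1, so $j\ge1$ and $t(h_1)=1$. If $t(h_i)<k$, then $h_i$ proposed to $c_{i+1}$ at date $t(h_i)+1$, so $c_{i+1}$ is matched no later than that date. Hence dates rise by at most one along the path, and $t(h_j)=k$. It follows that $j\ge k$.

If the maximum size is $\nu'$, there are $\nu'-|W|$ disjoint augmenting paths. Therefore $|W|\ge k(\nu'-|W|)$.

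(c) and (d). Let $N$ be the final set of contracts in one market. Form a second market by adding children, removing homes, or shortening the list of a home unmatched in $N$.

No contract of $N$ is rejected in the second run. Otherwise take the first such rejection, by a child $c$ in favor of a proposal from $g$. Home $g$ ranks that proposal above its outcome in $N$, so it also made the proposal in the first run. Then $c$ could not have ended that run with her contract in $N$.

Thus every home matched in $N$ and still present stays matched. This proves the first two assertions of (c).

If no child was added, every proposal in the second run was also made in the first. A child is matched exactly when she receives a proposal, so the set of matched children can only shrink. This proves (d).

Finally, suppose that only an unmatched home's list was shortened. The second run matches every home matched in $N$ and has no more pairs than $N$. That home therefore stays unmatched, which is the contrapositive of the last assertion of (c). ∎

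### Proof of Theorem 1

**(i) Upper bound.** Append to each list a private dummy child, representing no adoption. We describe one period in which $N\ge1$ homes remain. Rankings refer to the remaining children.

Let $H_0$ be the set of remaining homes. Suppose that $H_i$ is nonempty and that its members share their first $i$ choices $c_1,\dots,c_i$. Let $Y_i$ be the set of their next choices, and let $c_{i+1}$ be a most common one. Among the members of $H_i$ who choose $c_{i+1}$, let $h_{i+1}$ be her favorite and let $H_{i+1}$ consist of the rest. Stop at the first $p$ with $H_p=\varnothing$. Selecting a dummy ends the process, so the next choices always exist.

Put $Z=Y_0\cup\dots\cup Y_{p-1}$ and $K=|Z|$. Assign $c_i$ to $h_i$ for each $i$. Assign every other $c\in Z$ to some home in some $H_i$ whose next choice is $c$. Each assigned home receives the child it chose at the step where it left the chain $H_0\supset H_1\supset\cdots$. The assigned homes are therefore distinct.

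An assigned home in $H_i\setminus H_{i+1}$ prefers only $c_1,\dots,c_i$ to its assignment. Each of these children prefers her own home, by construction, so (F) holds. The assignment is also a serial dictatorship, with $h_1,\dots,h_p$ choosing first.

Since $|Y_i|\le K-i$, we have $|H_i|\le(K-i)(|H_{i+1}|+1)$. Hence
$$N\le K+K(K-1)+\dots+K!\le e\,K!,$$
and so $K\ge(1-o(1))\ln N/\ln\ln N$.

Remove the assigned pairs and repeat in the next period. While at least $n/\ln^2n$ homes remain, each period removes at least $(1-o(1))\ln n/\ln\ln n$ homes. The rest take at most $n/\ln^2n$ periods. The whole schedule is weakly fair, and it is efficient because it is a serial dictatorship. By Lemma 1, its calendar mechanism satisfies both axioms and gives every home at least its scheduled child. Efficiency then forces the outcome to equal the scheduled matching.

**(ii) A family of markets.** Take $n$ homes and $n$ children, all mutually acceptable, and now put $K=\lceil\ln n/(\ln\ln n)^2\rceil$. Split the children into consecutive blocks of size $K$, with the last possibly smaller. Every home prefers earlier blocks. Let $r_h(c)$ be the rank that $h$ gives $c$ within her block, with 1 the best. Child $c$ prefers homes with larger $r_h(c)$, breaking ties arbitrarily. We choose the ranks below.

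Fix a weakly fair schedule and a period $t$.

*Claim. Suppose that a block is placed entirely in period $t$, and that a child $c$ in it has an unimprovable home. Then all homes matched in period $t$ to later blocks give $c$ the same rank.*

Within the block, draw an arrow from $c'$ to $c''$ when $\mu(c')$ prefers $c''$ to $c'$. Let $D$ be the set of children reachable from $c$ by one or more arrows. Trading along a cycle is a Pareto improvement, so $c\notin D$. No arrow leaves $D$. Each child in $D$ thus has rank at most $|D|$ for her own home, and $c$ has rank at most $|D|+1$ for hers.

Let $g$ be matched in period $t$ to a later block. It prefers every child $c'$ of this block to its own, so (F) gives $r_g(c')\le r_{\mu(c')}(c')$. Hence $D$ fills the first $|D|$ ranks of $g$, and $r_g(c)=|D|+1$. This proves the claim.

Now fix $u\ge2$, and suppose that at least $u$ homes are matched in period $t$; otherwise the bounds below are immediate. Order these homes by their children's blocks and call the last $u$ *witnesses*. A block is *interior* if it lies strictly after the first block used in period $t$ and strictly before every witness's block.

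By (F), a child can be placed only when all earlier blocks are placed no later. Interior blocks are therefore placed entirely in period $t$. They are consecutive and have size $K$. At most $2K+u$ homes matched in period $t$ have children outside them.

**(iii) Lower bound for efficiency.** Put $j=\lceil\ln n/\ln K!\rceil$. Label the homes with distinct $j$-tuples of permutations of $\{1,\dots,K\}$, with entries indexed modulo $j$. In the full block numbered $b$, each home uses entry $b$ of its label. No two homes then agree on $j$ consecutive full blocks.

Take $u=2$. In an efficient schedule, the claim implies that the two witnesses agree on every interior block. There are thus at most $j-1$ such blocks. Since $K!\ge(K/e)^K$, the number of adoptions in the period is at most
$$(j-1)K+2K+2\le\frac{\ln n}{\ln(K/e)}+2K+2=(1+o(1))\frac{\ln n}{\ln\ln n}.$$
An efficient matching here has $n$ pairs, which proves the lower bound on $T^*(n)$.

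**(iv) Unimprovable homes.** Choose every home's order on every block independently and uniformly. Put $u=\lfloor2\ln n/\ln(K/e)\rfloor+2$.

A home gives prescribed ranks to $a$ specified children of a full block with probability at most
$$\frac{(K-a)!}{K!}\le(K!)^{-a/K}\le(e/K)^a.$$
So the probability that some $u$ homes agree on the ranks of some $u$ children in full blocks is at most $n^{2u}(e/K)^{u(u-1)}<1$. Fix a market in which this does not happen.

By the claim, fewer than $u$ unimprovable homes have children in a period's interior blocks. Each period therefore matches at most $2u+2K=(4+o(1))\ln n/\ln\ln n$ unimprovable homes. Every unmatched home is improvable, because some child is also unmatched. ∎

### Proof of Theorem 2

**(i) Outcome.** The sets of homes that can be matched simultaneously form a matroid (Edmonds and Fulkerson 1965). Step 1 therefore admits as many short homes as can be matched.

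Let the ordered homes choose their favorite remaining children in turn. The admitted homes choose their children from Step 2. Each long home finds a child, since at most $n-1$ have been taken. The resulting matching has size $\nu$.

No unadmitted home lists a free child, as the matching is maximum. The matching is thus a serial dictatorship with those homes last, and it is efficient. With one pair per date it satisfies (F). By Lemma 1(b), every called home receives an offer after any responses.

If any home is called, then $\Phi\le n\lambda-1$, so all dates are at most $\lambda n(n+L)$. Lemma 1(a) gives weak fairness and patience-freeness.

**(ii) Incentives.** A misreport that leaves the list unchanged, or leaves the home long, does not change the calendar. Any other misreport raises $\Phi$ by at least one.

Suppose that the home is called after such a misreport. It is then an admitted short home. Under truth-telling it is either long or again admitted, because decisions about earlier short homes do not depend on its list. The misreport delays it by at least $(n+L)-(n-1)>L$ periods. Lemma 1(c) applies. ∎

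### Proof of Theorem 3

**(i) The mechanism is well defined.** Since $P\subseteq W(C,H)$, Lemma 2(c) shows that $S_q(C,P)$ matches all of $P$. For a regular home $h$, we have $P\subseteq P_h$, and hence $X(P)\subseteq X(P_h)$. A home that passes the test in Step 4 is therefore matched in $S_q(C\setminus X(P),H)$.

Dates in Step 3 are at most $(q+L)mB-L$. Dates in Step 4 exceed $(q+L)mB$ and are at most $2(q+L)mB\le T$.

Apply Lemma 1(b) to the schedule of Step 3. Every home in $P$ receives an offer, and all children outside $X(P)$ remain. Apply it again to the schedule of Step 4. Every called home thus receives an offer, whatever the responses. Weak fairness and patience-freeness follow from Lemma 1(a).

**(ii) The clock.** Fix a home $h$ in group $j$ and the other homes' deficits. At least two gates contain none of the other hands. Let $e<e'$ be the lowest two. Then $s=e'$ if hand $j$ is in gate $e$, and $s=e$ otherwise. So $s$ is constant in $d_h$ if $h$ is not pivotal, and constant on each side if it is.

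Suppose that $d_h$ rises by $\delta\in\{1,\dots,\ell\}$ and $s$ does not change. Hand $j$ begins and ends outside gate $s$. It cannot jump over that gate's $\ell$ points, so it does not pass $\gamma$. Therefore $\tau$ rises by exactly $\delta$.

**(iii) Strategy-proofness.** A misreport that leaves the list unchanged leaves the calendar unchanged. Consider one that shrinks the list of $h$, and so raises $d_h$. By Lemma 1(c), it suffices to show that if $h$ is called after the misreport, it is called at least $L$ periods earlier under truth-telling.

A benched home stays benched when its deficit rises, so $h$ is benched under neither report. A home that is advanced at one deficit is advanced at every smaller deficit. Three cases remain.

*Case 1: $h$ is advanced under both reports.* It belongs to $W(C,H)$ under the misreport, and hence under the truth by Lemma 2(c). Both deficits are on the same side, so the misreport raises $\tau$. The date rises by at least $(q+L)-(q-1)>L$.

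*Case 2: $h$ is regular under both reports.* The set $P_h$ depends only on $d_{-h}$ and excludes $h$. Hence $X(P_h)$ is the same under both reports. By Lemma 2(c), $h$ also passes the test under the truth. By (ii), the misreport raises $\tau$, so the date again rises by more than $L$.

*Case 3: $h$ is advanced under the truth and regular under the misreport.* Under the misreport, $h\in W(C\setminus X(P_h),H)$. Restoring the missing children and then its true list shows that $h\in W(C,H)$ under the truth. It is therefore called in Step 3. By (i), this is more than $L$ periods before any date in Step 4.

**(iv) Few homes need special treatment.** Fix the true deficits $d$, with hands $x$ and selected gate $s$. Assume first that $n\ge m$. Let $J$ be the set of groups $j$ that satisfy one of the following conditions at $x$:

1. Hand $j$ lies in bin $s$, and this bin contains at most $q+1$ hands.
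2. Hand $j$ lies in a gate that contains at most two hands, and that gate's bin contains at least $q$ hands.

At most $m/q=q$ bins contain $q$ or more hands, so $|J|\le(q+1)+2q\le4q$. Let $R$ be the union of the groups in $J$. Then
$$|R|\le4q\lceil n/m\rceil\le8n/q.$$

*Claim. Suppose that $d'$ differs from $d$ in at most one entry and selects the same gate $s$. Then every home marked at $d'$ belongs to $R$.*

Let $x'$ be the hands at $d'$. Take a home marked at $d'$, with group $j$ and gate $e$ as in Step 2. Since the home is pivotal, $x_j'$ is within $\ell$ points of gate $e$. Thus $x_j$ is within $2\ell$ points of that gate, and both positions lie in bin $e$.

If the outside is marked, then $s=e$ by (ii). Bin $e$ contains at most $q$ hands at $x'$, and so at most $q+1$ at $x$. Condition 1 holds.

If the inside is marked, then at $x'$ hand $j$ is alone in gate $e$, and bin $e$ contains at least $q+1$ hands. At $x$, the gate therefore contains at most two hands and the bin contains at least $q$. It remains to check that $x_j$ lies in gate $e$. This is clear if $x_j=x_j'$. Otherwise all other hands agree at $x$ and $x'$, so $e$ is the lowest gate free of them at both vectors. Since $s\ne e$, part (ii) puts $x_j$ in gate $e$. Condition 2 holds, proving the claim.

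Taking $d'=d$ shows that every home outside $R$ is regular. If $h$ is regular, every vector used to define $P_h$ selects $s$, by (ii). The claim then gives $P_h\subseteq R$.

If $n<m$, each group has at most one home. Every hand always lies in $\{0,\dots,\ell\}$, which meets no gate, so no home is ever pivotal. The same two conclusions hold with $R=\varnothing$.

**(v) The number of adoptions.** Take any $h\in W(C\setminus X(R),H)\setminus R$. It is regular, and $X(P_h)\subseteq X(R)$ by Lemma 2(d). By Lemma 2(c), it passes the test in Step 4, and so it adopts.

Deleting $X(R)$ reduces the maximum matching size by at most $|R|$. By Lemma 2(b), the number of adoptions is at least
$$\frac{q}{q+1}(\nu-|R|)-|R|\ \ge\ \nu-\frac nq-2|R|\ \ge\ \nu-\frac{17n}{q}\ \ge\ \nu-\varepsilon n. \qquad∎$$

## Works Cited

Abdulkadiroğlu, A., Y.-K. Che, P. A. Pathak, A. E. Roth, and O. Tercieux. "Efficiency, Justified Envy, and Incentives in Priority-Based Matching." *American Economic Review: Insights* 2, 2020.

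Afacan, M. O., I. Bó, and B. Turhan. "Assignment Maximization." arXiv:2012.01011, 2020.

Aggarwal, G., A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. "Derandomization of Auctions." *STOC*, 2005.

Crawford, V. P. "Comparative Statics in Matching Markets." *Journal of Economic Theory* 54, 1991.

Dubins, L. E., and D. A. Freedman. "Machiavelli and the Gale–Shapley Algorithm." *American Mathematical Monthly* 88, 1981.

Dughmi, S., and A. Ghosh. "Truthful Assignment without Money." arXiv:1001.0436, 2010.

Dur, U., and O. Kesten. "Sequential versus Simultaneous Assignment Systems and Two Applications." *Economic Theory* 68, 2019.

Edmonds, J., and D. R. Fulkerson. "Transversals and Matroid Partition." *Journal of Research of the National Bureau of Standards* 69B, 1965.

Hamdan, A. "Very Justified Envy." arXiv:2609.07682, 2026.

Hartline, J. D., and T. Roughgarden. "Optimal Mechanism Design and Money Burning." *STOC*, 2008.

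Highsmith, T., II. "A Dynamic Matching Framework for Faster Child Adoptions." arXiv:2411.09817, 2024.

Highsmith, T., II. "How to Use Prices for Efficient Online Matching." arXiv:2604.12181, 2026.

Hoza, W. M., and A. R. Klivans. "Preserving Randomness for Adaptive Algorithms." *APPROX/RANDOM*, 2018.

Kavitha, T. "A Size-Popularity Tradeoff in the Stable Marriage Problem." *SIAM Journal on Computing* 43, 2014.

Kesten, O. "School Choice with Consent." *Quarterly Journal of Economics* 125, 2010.

Krysta, P., D. Manlove, B. Rastegari, and J. Zhang. "Size versus Truthfulness in the House Allocation Problem." arXiv:1404.5245, 2014.
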